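# How Sparse Is $\ell_p$ Minimization for Robust Mean Estimation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Deshmukh and Veeravalli estimate a mean from corrupted data by minimizing the $\ell_0$-'norm' of an outlier indicator vector under a spectral constraint. They relax $\ell_0$ to $\ell_p$ and ask why the relaxed solutions are sparse. We answer this question for global minimizers. In dimension $d$, the largest possible excess of their support size over the $\ell_0$ optimum is
$$\Theta\big(\min\{d/(1-p)^3,\ d^2\}\big),$$
uniformly for $1/2\le p<1$. The upper bound holds for all $0<p<1$. If there are $k$ outliers and the inliers satisfy the constraint with constant slack, the support has size $O(k/(1-p)^3)$ in every dimension. This is also tight as $p\to1$, although $p=1$ itself gives $O(k)$. Consequently, from a good initial point, their algorithm with exact $\ell_p$ minimization has breakdown point $\Theta((1-p)^3)$ for $p<1$, and a positive constant breakdown point for $p=1$. The breakdown occurs even for Gaussian inliers.

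## 1 Introduction

The mean of a distribution with bounded covariance can be estimated efficiently, with dimension-free error, when a constant fraction of the sample is corrupted [3]. The usual method is to down-weight points until the second moment matrix is small. Liu, Deshmukh and Veeravalli [1] cast this as a sparse recovery problem. They give point $i$ the weight $1-h_i$, minimize the number of nonzero $h_i$, and average the points with $h_i=0$. Their computations use $\sum_i h_i^p$, with $0<p\le1$, in place of this count.

Their error guarantee requires $h$ to be sparse, and they leave open whether the relaxation delivers a sparse $h$. The journal version [2] raises the question again. It obtains error guarantees by averaging differently, with weights and a positive threshold. The difficulty is that $\sum_i h_i^p\le k$ limits the number of large entries but not the number of small ones.

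In compressive sensing the constraints are linear, so $\ell_p$ minimizers are basic solutions and are automatically sparse [4]. They can still be denser than $\ell_1$ minimizers, as an example of Wang, Xu and Tang shows [5]. For a $d\times d$ spectral constraint, the same Carathéodory argument allows $d(d+1)/2$ fractional entries. This is vacuous at the sample size $n\approx d\log d$, and we know of no earlier bound of smaller order for exact minimizers.

The closest general results concern approximate solutions. By spectral sparsification [6], a covering semidefinite program has *some* $(1+\varepsilon)$-optimal solution with $O(d/\varepsilon^2)$ nonzero entries [7]. We bound the support of *every exact* $\ell_p$ minimizer, whose entries are capped at one and may lie at arbitrarily many scales. The interaction between scales makes the sharp exponent three rather than two. Roughly linear supports have been observed numerically for a different concave design problem [8]. The landscape results [9, 10] concern an objective that fixes the total weight and minimizes the spectral norm.

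Our upper bounds use two known ideas: the Kadison–Singer theorem [11], in the form due to Kyng, Luh and Song [12], and the coherence-reducing reweighting of Cohen et al. [13].

**Contributions**

- We prove that every global $\ell_p$ minimizer has at most $O(d/(1-p)^3)$ more nonzero entries than the $\ell_0$ optimum. When the inliers have slack, we also prove a dimension-free bound (Theorem 1).
- We construct matching examples, so the Carathéodory bound has the right order exactly when $1-p=O(d^{-1/3})$ (Theorem 3).
- We determine, up to absolute constants, the breakdown point of the algorithm of [1] from a good initial point (Theorems 2 and 4). An $O((1-p)^3)$ fraction of outliers can make it discard every point except one chosen by the adversary.

## 2 Objective function

Fix data $y_1,\dots,y_n\in\mathbb R^d$, a center $x$, and the variance threshold $c_1^2\sigma^2$ of [1]. Write
$$v_i=\frac{y_i-x}{c_1\sigma\sqrt n},\qquad X_i=v_iv_i^\top,\qquad S(h)=I-\sum_{i=1}^n(1-h_i)X_i,\qquad \eta=1-p .$$
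The relaxed objective is
$$\min_h\ \sum_i h_i^p\quad\text{s.t.}\quad h\in[0,1]^n,\quad S(h)\succeq0. \tag{1}$$
We call $\sum_i h_i^p$ the *cost*. Minimizers are global unless stated otherwise. Let $\mathrm{OPT}_0$ be the least $\|h\|_0$ over feasible $h$. Every minimizer of (1) satisfies
$$\|h\|_1\le\|h\|_p^p\le \mathrm{OPT}_0.$$

**Definition 1.** Let $0<\gamma\le1$. The data are *$(k,\gamma)$-regular* about $x$ if some set $G$ of at least $n-k$ indices (the inliers) satisfies $\sum_{i\in G}X_i\preceq(1-\gamma)I$. In this case $\mathrm{OPT}_0\le k$.

We need four lemmas before the main upper bound.

**Lemma 1** ([12, Theorem 1.4]). *Let $u_i$ be finitely many vectors, and let $\zeta_i$ be independent real random variables with finite support. There are values $\xi_i$ in the support of $\zeta_i$ such that*
$$\Big\|\sum_i(\xi_i-\mathbb E\zeta_i)u_iu_i^\top\Big\|\le4\Big\|\sum_i\operatorname{Var}(\zeta_i)\|u_i\|^2u_iu_i^\top\Big\|^{1/2}.$$

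In particular, if $u_iu_i^\top\preceq Q$ for all $i$ and $\nu>0$, there are signs $\xi_i$ with
$$\pm\sum_i\xi_iu_iu_i^\top\preceq \nu\sum_iu_iu_i^\top+\frac{16}{\nu}Q. \tag{2}$$
To see this, put $R=\sum_i u_iu_i^\top+16Q/\nu^2$ and work on its range. The vectors $R^{-1/2}u_i$ have squared norm at most $\nu^2/16$, and their outer products sum to at most $I$. Apply Lemma 1 to them with uniform signs.

The next lemma is a regularized variant of [13, Lemma 1]. Its proof is in the Appendix.

**Lemma 2.** *Let $P$ be an orthogonal projection with $\dim\ker P\le r$. Let $T$ be an index set with $P(\sum_{i\in T}X_i)P\preceq P$. If $\delta>0$ and $|T|>4r/\delta$, there is $\mu\in[0,1]^T$, with at least half of its entries equal to $1$, such that*
$$\mu_iX_i\preceq\delta\sum_{j\in T}\mu_jX_j+4P\qquad(i\in T).$$

We use these weights to count the small entries of a minimizer. Perturbing the entries at one scale by signs lowers the average cost, by concavity. Restoring feasibility raises the cost at other scales. We compare the two effects by integrating over the scale.

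**Lemma 3.** *Let $h$ minimize (1) with $0<p<1$. Let $P$ be an orthogonal projection with $\dim\ker P\le r$, and let $T$ satisfy $P(\sum_{i\in T}X_i)P\preceq P$. Suppose that $0<h_i\le\theta_0\le1/3$ for $i\in T$, and that $S(h)\succeq(2^{11}\theta_0/\eta)P$. Then $|T|\le2^{28}r/\eta^3$.*

*Proof.* Set
$$\nu=\eta/16,\qquad\delta=2^{-26}\eta^3,\qquad\varepsilon=16\delta/\nu=2^{-18}\eta^2 .$$
Suppose the conclusion fails. Take $\mu$ from Lemma 2 and put $A=\sum_{i\in T}\mu_iX_i$. For $0<\theta\le2\theta_0$, let
$$T_\theta=\{i\in T:h_i\le\theta\mu_i<2h_i\}.$$
For $i\in T_\theta$ we have $h_iX_i\preceq\theta(\delta A+4P)$. By (2), there are signs, depending on $\theta$, with
$$\pm\sum_{T_\theta}\xi_ih_iX_i\preceq\nu\sum_{T_\theta}h_iX_i+\varepsilon\theta A+\frac{64\theta}{\nu}P .$$
The last term is at most $S(h)$. Define two vectors that agree with $h$ outside $T$ by
$$h_i^\pm=h_i+\varepsilon\theta\mu_i+(\nu\pm\xi_i)h_i\mathbf 1\{i\in T_\theta\}\qquad(i\in T).$$
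Then $S(h^\pm)\succeq0$, and $0\le h_i^\pm\le3\theta_0\le1$ on $T$. So both vectors are feasible.

Put $c=1+\eta/8$. For $i\in T_\theta$ we have $h_i^\pm\le(c\pm\xi_i)h_i$. The coefficients $\binom pj$ are negative for even $j\ge2$, so
$$\tfrac12\big[(c+1)^p+(c-1)^p\big]\le c^p-\tfrac12p\eta\,c^{p-2}\le1-p\eta/8 .$$
The average cost of $h^+$ and $h^-$ is at least the cost of $h$. Therefore
$$\frac{p\eta}{8}\sum_{i\in T_\theta}h_i^p\le\sum_{i\in T}\big[(h_i+\varepsilon\theta\mu_i)^p-h_i^p\big]\qquad(0<\theta\le2\theta_0). \tag{3}$$

Let $s=(1+p)/2$, and define
$$\omega_i=h_i^{p-s}\mu_i^s,\qquad T'=\{i\in T:h_i\le\theta_0\mu_i\},\qquad\Omega=\sum_{i\in T'}\omega_i .$$
At least half of the indices in $T$ have $\mu_i=1$. These lie in $T'$ and have $\omega_i\ge\theta_0^{p-s}$. Each index outside $T'$ has $\omega_i\le h_i^p\theta_0^{-s}\le\theta_0^{p-s}$. Hence $\Omega>0$ and $\sum_T\omega_i\le2\Omega$.

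Integrate (3) against $\theta^{-s-1}d\theta$ over $(0,2\theta_0]$. An index $i\in T'$ belongs to $T_\theta$ for all $\theta\in[h_i/\mu_i,2h_i/\mu_i)$, and this interval lies in the range of integration. Since $\int_1^2u^{-s-1}du\ge1/2$, the left side integrates to at least $p\eta\Omega/16$.

On the right side, the substitution $u=\varepsilon\theta\mu_i/h_i$ shows that index $i$ contributes at most $\varepsilon^s\omega_i$ times
$$\int_0^\infty\frac{(1+u)^p-1}{u^{s+1}}\,du=\frac ps\int_0^\infty\frac{(1+u)^{p-1}}{u^{s}}\,du\le\frac ps\Big(\frac1{1-s}+\frac1{s-p}\Big)\le\frac{8p}\eta .$$
We conclude that $\eta/16\le16\varepsilon^s/\eta$, that is, $\varepsilon^s\ge2^{-8}\eta^2$. But $\varepsilon^s\le2^{-9}\eta^{2-\eta}\le2^{-9}e^{1/e}\eta^2<2^{-8}\eta^2$, a contradiction. ∎

The large entries are handled by rounding. As in Lau and Zhou [14], an extra coordinate lets Lemma 1 control a linear function as well.

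**Lemma 4.** *If $h$ minimizes (1) with $0<p<1$, then $\sum_{i:\,h_i>1/3}(1-h_i)\le2^{23}d/\eta^2$.*

*Proof.* Let $T=\{i:1/3<h_i<1\}$, $w_i=1-h_i$, $W=\sum_Tw_i$ and $A=\sum_Tw_iX_i$. Suppose that $W>2^{23}d/\eta^2$. Then $\nu:=\sqrt{96d/W}<\eta/288$.

Working on the range of $A$, put $\tilde v_i=A^{-1/2}v_i$. We have $\sum_Tw_i\|\tilde v_i\|^2\le d$. So the set $T_1=\{i\in T:\|\tilde v_i\|^2\le2d/W\}$ has weight $W_1=\sum_{T_1}w_i\ge W/2$.

For $i\in T_1$ let $u_i=(\tilde v_i,W^{-1/2})$. Then $\|u_i\|^2\le3d/W$ and $\sum_{T_1}w_iu_iu_i^\top\preceq2I$. Apply Lemma 1 with Bernoulli variables of means $w_i$. Reading off the two diagonal blocks, we obtain $\xi_i\in\{0,1\}$ with
$$\sum_{T_1}(\xi_i-w_i)X_i\preceq\nu A,\qquad\sum_{T_1}\xi_i\ge W_1-\nu W\ge(1-2\nu)W_1 .$$
Let $w_i'=(1-\nu)\xi_i$ on $T_1$, and $w_i'=(1-\nu)w_i$ on $T\setminus T_1$. Then $\sum_Tw_i'X_i\preceq A$. Thus replacing $h_i$ by $1-w_i'$ on $T$ preserves feasibility.

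Let $\Phi(w)=1-(1-w)^p=pw+\frac12p\eta w^2+\cdots$. All its coefficients are nonnegative, and $\Phi'\le3p$ on $[0,2/3]$. Put $\lambda=\frac32\Phi(\frac23)\le3p$. Then $\Phi(w_i)\le\lambda w_i$ on $T$, whereas $\Phi(1-\nu)\ge(1-\nu)(\lambda+p\eta/12)$. The replacement therefore lowers the cost by
$$\sum_T\big[\Phi(w_i')-\Phi(w_i)\big]\ge W_1\Big[(1-3\nu)\Big(\lambda+\frac{p\eta}{12}\Big)-\lambda-3p\nu\Big]\ge pW_1\Big(\frac\eta{24}-12\nu\Big)>0 .$$
This contradicts optimality. ∎

**Theorem 1.** *Let $h$ be any minimizer of (1).*

*(a) If $0<p<1$, then*
$$\|h\|_0-\mathrm{OPT}_0\le\|h\|_0-\|h\|_1\le\min\Big\{\frac{2^{29}d}{(1-p)^3},\ \frac{d(d+1)}2\Big\}.$$

*(b) If $0<p<1$ and the data are $(k,\gamma)$-regular about $x$, then $\|h\|_0\le\dfrac{2^{29}k}{\gamma(1-p)^3}$.*

*(c) If $p=1$ and the data are $(k,\gamma)$-regular about $x$, then $\|h\|_0\le k/\gamma$.*

*Proof.* (a) We have $\|h\|_0-\|h\|_1=\sum_{h_i>0}(1-h_i)$. Count the entries in $(0,1/3]$ by Lemma 3 with $P=0$ and $r=d$. Bound the contribution of the other entries by Lemma 4. This proves the first bound.

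If more than $d(d+1)/2$ entries lie in $(0,1)$, their matrices $X_i$ are linearly dependent. Then $h$ is the midpoint of a feasible segment, which is impossible for a minimizer of a strictly concave function.

(b) The quadratic form of $S(h)$ is at least $\gamma$ on unit vectors orthogonal to all $v_i$ with $i\notin G$. So $S(h)$ has at most $k$ eigenvalues below $\gamma$. Let $P$ project onto the remaining eigenspaces. Then $S(h)\succeq\gamma P$.

Apply Lemma 3 with $r=k$, $\theta_0=2^{-11}\gamma\eta$ and $T=\{i\in G:0<h_i\le\theta_0\}$. At most $k$ indices lie outside $G$. Since $\|h\|_1\le k$, at most $k/\theta_0$ entries exceed $\theta_0$. Hence
$$\|h\|_0\le2^{28}k/\eta^3+k+2^{11}k/(\gamma\eta).$$

(c) The program is convex, and it is strictly feasible near $h=\mathbf 1$. By duality there is $M\succeq0$ such that $\operatorname{tr}(MS(h))=0$ and $h$ minimizes $\sum_i h_i(1-\tau_i)$ over $[0,1]^n$, where $\tau_i=v_i^\top Mv_i$. Thus $h_i>0$ implies $\tau_i\ge1$, and $h_i<1$ implies $\tau_i\le1$. It follows that
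$$\operatorname{tr}M=\sum_i(1-h_i)\tau_i\le(1-\gamma)\operatorname{tr}M+k,$$
so $\operatorname{tr}M\le k/\gamma$. Finally, $\|h\|_0\le k+\sum_G\tau_i\le k+(1-\gamma)k/\gamma=k/\gamma$. ∎

**Corollary 1.** *Let $0<p<1$, and let $(x,h)$ minimize (1) jointly over the center and the indicator vector. Then $\|h\|_0$ exceeds the joint $\ell_0$ optimum by at most $2^{29}d/(1-p)^3$.*

*Proof.* The vector $h$ minimizes (1) at its own center, and $\|h\|_1\le\|h\|_p^p$ is at most the joint $\ell_0$ optimum. Apply Theorem 1(a). ∎

**Remark 1.** The guarantees of [1] assume $n=\Omega(d\log d)$. In that regime, for fixed $p<1$ and $d\to\infty$, the fractions of points discarded by the $\ell_p$ and $\ell_0$ objectives differ by $o(1)$.

## 3 Algorithm

We consider Algorithm 1 of [1], with its first step replaced by exact $\ell_p$ minimization.

> **Algorithm 1.** Start from a center $x^{(0)}$, which in [1] is the coordinate-wise median. Repeat the following steps until $\|h^{(t)}\|_0$ stops decreasing, and output the last center.
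>
> *Step 1.* Let $h^{(t)}$ be a minimizer of (1) with center $x^{(t)}$.
>
> *Step 2.* Let $x^{(t+1)}$ be the average of the points $y_i$ with $h_i^{(t)}=0$.

To isolate the effect of the relaxation, we assume that the initial point is good.

**Definition 2.** An input is an *$\alpha$-corrupted warm start* if some set $G$ of at least $(1-\alpha)n$ points, with average $\bar x^*$, satisfies
$$\sum_{i\in G}(y_i-\bar x^*)(y_i-\bar x^*)^\top\preceq\tfrac14c_1^2\sigma^2nI,\qquad\|x^{(0)}-\bar x^*\|\le\tfrac12c_1\sigma .$$
The *breakdown point* $\alpha^*(p)$ is the supremum of those $\alpha<1/2$ for which the distance from the output to $\bar x^*$, divided by $c_1\sigma$, is bounded over all such inputs, all $n,d$, and all choices in Step 1.

**Theorem 2.** *Put $\beta=\alpha+2^{30}\min\{\alpha,d/n\}/(1-p)^3$ if $p<1$, and $\beta=2\alpha$ if $p=1$. If $\beta\le1/64$, then on every $\alpha$-corrupted warm start, all iterations satisfy*
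$$\|h^{(t)}\|_0\le\beta n,\qquad\|x^{(t+1)}-\bar x^*\|\le4c_1\sigma\sqrt\beta .$$

*Proof.* Suppose that $\|x^{(t)}-\bar x^*\|\le c_1\sigma/2$. Then the data are $(\lfloor\alpha n\rfloor,1/2)$-regular about $x^{(t)}$, so Theorem 1 gives $\|h^{(t)}\|_0\le\beta n$.

Let $Z$ be the zero set of $h^{(t)}$. We have $\sum_{Z\cup G}X_i\preceq2I$ and
$$\Big\|\frac{\mathbf 1_Z}{|Z|}-\frac{\mathbf 1_G}{|G|}\Big\|^2=\frac{|Z\triangle G|}{|Z||G|}\le\frac{8\beta}n .$$
Hence $\|x^{(t+1)}-\bar x^*\|\le c_1\sigma\sqrt{2n}\sqrt{8\beta/n}=4c_1\sigma\sqrt\beta$. This is at most $c_1\sigma/2$, so the claim follows by induction. ∎

## 4 Worst-case studies

We now show that Theorems 1 and 2 have the right dependence on $p$. Both examples are built from the following objects.

**Definition 3.** Let vectors $a_i$ span a Euclidean space, let $z_i^*>0$ be their *targets*, and put $B=\sum_iz_i^*a_ia_i^\top$. The family is *$p$-rigid* if $z=z^*$ is the only nonnegative solution of
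$$\sum_iz_ia_ia_i^\top\succeq B,\qquad\sum_iz_i^p\le\sum_i(z_i^*)^p. \tag{4}$$

Rigidity is preserved by invertible linear maps, by a common rescaling of the targets, and by direct sums.

### 4.1 Synthetic data

The main construction is a complete bipartite graph whose edge weights lie at $L$ scales.

**Lemma 5.** *Let $L\ge1$ be an integer, $m=L^3$, and $0\le\eta\le1/(10L)$. There is a $p$-rigid family of $m^2$ vectors in dimension $2m-1$.*

*Proof.* Let $w_1,\dots,w_m$ take each of the values $1,4^{-1},\dots,4^{-(L-1)}$ exactly $L^2$ times. For $i,j\in[m]$ define
$$a_{ij}=w_i^{(1-1/p)/2}(e_i,e_j)\in\mathbb R^m\oplus\mathbb R^m,\qquad z^*_{ij}=w_i^{1/p}.$$
These vectors span a space of dimension $2m-1$.

Let $z$ solve (4). Put $q_{ij}=z_{ij}/z_{ij}^*$ and $\Delta_{ij}=w_i(q_{ij}-1)$. Let $r_i$, $s_j$ and $\tau$ be the row sums, column sums and total sum of $\Delta$. Then (4) reads
$$\begin{pmatrix}\operatorname{diag}(r)&\Delta\\ \Delta^\top&\operatorname{diag}(s)\end{pmatrix}\succeq0,\qquad\sum_{i,j}w_iq_{ij}^p\le W:=m\sum_iw_i. \tag{5}$$
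The matrix has trace $2\tau$. If $\tau=0$, it vanishes and $z=z^*$. Suppose that $\tau>0$. Columns of $\Delta$ with $s_j=0$ vanish, and we omit them from sums in which $s_j$ appears.

We record three consequences of (5). First, the Schur complement gives
$$\sum_j\Delta_{ij}^2/s_j\le r_i. \tag{6}$$
Second, testing the matrix on $(\mathbf 1_U,-\mathbf 1_V)$ gives
$$\sum_{i\in U,\,j\in V}\Delta_{ij}\le\tau\qquad(U,V\subseteq[m]). \tag{7}$$
Third, $q_{ij}\le(W/w_{\min})^{1/p}$, so $\tau\le\sum_{i,j}w_iq_{ij}\le W(W/w_{\min})^{\eta/p}$. Since $W\le L^6$, $p\ge0.9$ and $\log L\le L/e$,
$$\log\frac\tau{w_{\min}}\le\frac1p\log\frac W{w_{\min}}\le\frac{6\log L+L\log4}{0.9}\le4L. \tag{8}$$

Let $H(q)=q\log q-q+1$. We claim that for $w,u>0$, $q\ge0$ and $\Delta=w(q-1)$,
$$wH(q)\le\frac{\Delta^2}u+\mathbf 1\{w<u\}\Big(\Delta\log\frac uw+2\sqrt{wu}\Big). \tag{9}$$
For $w\ge u$, this follows from $H(q)\le(q-1)^2$. For $w<u$, the inequality $\log(wq/u)\le wq/u-1$ gives
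$$wH(q)\le(w+\Delta)\log\frac uw+\frac{\Delta^2}u-\Big(1-\frac wu\Big)(2\Delta+w).$$
Now use $2\Delta+w\ge-w$ and $1+\log(u/w)\le2\sqrt{u/w}$ to obtain (9).

Sum (9) over $i,j$, taking $u=u_j:=s_j/(2L)$. There are three kinds of terms.

- By (6), the quadratic terms sum to at most $2L\tau$.
- For each $j$, the square-root terms are bounded by a geometric series with sum $4L^2u_j$. In total they give at most $2L\tau$.
- By (7) and (8), the logarithmic terms sum to
$$\int_0^\infty\Big(\sum_{i:\,w_i<t}\ \sum_{j:\,u_j>t}\Delta_{ij}\Big)\frac{dt}t\le4L\tau,$$
because the inner sum is empty unless $w_{\min}<t<\tau$.

Hence $\sum_{i,j}w_iH(q_{ij})\le8L\tau$. Finally,
$$q^p\ge q-\eta q\log q=1+p(q-1)-\eta H(q).$$
So $\sum_{i,j}w_iq_{ij}^p\ge W+(p-8\eta L)\tau\ge W+\tau/10$, contradicting (5). ∎

We also need a small rigid family. Let $f_1,f_2,f_3$ be the projections of the standard basis of $\mathbb R^3$ onto the plane $\Pi=(1,1,1)^\perp$. Let $\psi(e)=(1+e)^p-1$, which is increasing, concave and subadditive on $[0,\infty)$.

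**Lemma 6.** *Let $1/2\le p\le1$. Suppose that $z\in\mathbb R_{\ge0}^3$ and $\sum_l(z_l-1)f_lf_l^\top\succeq0$. Put $e=\sum_l(z_l-1)_+$. Then $\sum_lz_l^p\ge3+\psi(e)/6$, and $e=0$ implies $z=(1,1,1)$. In particular, the $f_l$ with targets $1$ are $p$-rigid.*

*Proof.* Testing on permutations of $(1,-1,0)$ shows that at most one $z_l$ is below $1$. If none is, subadditivity proves the claim.

Otherwise, say $z_1=1-u$ with $0<u\le1$. Testing on $(2,-1,-1)$ gives $e\ge4u$. Hence $\psi(e)\ge u\psi(4)\ge6u/5$, and $\sum_lz_l^p-3\ge\psi(e)-u\ge\psi(e)/6$. ∎

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $d\ge2$ and $1/2\le p\le1$, some instance of (1) in $\mathbb R^d$ has $\mathrm{OPT}_0\le d$ and a unique minimizer $h$, and*
$$\|h\|_0-\mathrm{OPT}_0\ge c\min\{d/(1-p)^3,\ d^2\}.$$
*For $p=1$, the minimum is read as $d^2$.*

*Proof.* Take a $p$-rigid family of $n$ vectors in dimension $d'\le d$. For small $t>0$, put
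$$M=\sum_i(1-tz_i^*)a_ia_i^\top\succ0,\qquad v_i=M^{-1/2}a_i,$$
and pad the $v_i$ with zero coordinates. The constraint $S(h)\succeq0$ becomes $\sum_ih_ia_ia_i^\top\succeq tB$. So the unique minimizer is $tz^*$, which has $n$ nonzero entries. For small $t$, the indicator vector of a basis chosen among the $a_i$ is feasible. Thus $\mathrm{OPT}_0\le d'$.

It remains to make $n-d'$ large. Let $L=\lfloor\min\{1/(10\eta),(d/2)^{1/3}\}\rfloor$ and $m=L^3$. If $L\ge2$, take the direct sum of $\lfloor d/(2m)\rfloor$ families from Lemma 5. Then
$$n-d'\ge\frac d{4m}(m-1)^2\ge\frac{dm}8,$$
which has the required order. If $L\le1$, then $\min\{\eta^{-3},d\}\le8000$, and the direct sum of $\lfloor d/2\rfloor$ families from Lemma 6 suffices. ∎

**Remark 2.** Theorem 1(a) fails for local minimizers at every fixed $p<1$. In the construction of Lemma 5, take any $m$ and all $w_i=1$. Positive semidefiniteness gives $\Delta_{ij}^2\le r_is_j$, so $\sum_{i,j}\Delta_{ij}^2\le\tau^2$. Near $z^*$, the cost therefore increases by $p\tau-O(\tau^2)$. The conversion in Theorem 3 yields a strict local minimizer with $m^2$ nonzero entries, while $\mathrm{OPT}_0\le d=2m-1$.

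### 4.2 Gaussian data

In Theorem 3 we chose all the points. We next show that an adversary who controls only a small fraction of them can impose the same structure.

The first step is to add an orthonormal basis to a rigid family of short vectors. The short vectors will correspond to inliers, and the basis to outliers.

**Lemma 7.** *Fix $p<1$ and $m$ as in Lemma 5, and fix $\kappa>0$. For every sufficiently large $J$, there is a $p$-rigid family in dimension $D=3(2m-1)J$ consisting of*

1. *$N=m^2J$ vectors whose outer products sum to at most $\kappa^2I$, and*
2. *an orthonormal basis of $\mathbb R^D$.*

*Proof.* Put $g=2m-1$. Scale the family $(a_i,z_i^*)$ of Lemma 5 so that $\sum_ia_ia_i^\top\preceq\kappa^2I_g$. Let $B_0=\sum_iz_i^*a_ia_i^\top$, let $\lambda>0$ be its least eigenvalue, and let $K=\sum_i(z_i^*)^p$. None of these depends on $J$.

Work in $(\mathbb R^g)^J\oplus\Pi^{gJ}$. For $j=1,\dots,J$, place a copy of the $a_i$ in the $j$th block $\mathbb R^g$, with targets $2^jz_i^*$. These are the vectors of the first kind.

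Choose an orthonormal basis $o_1,\dots,o_{gJ}$ of $(\mathbb R^g)^J$ whose components in each block have squared norm at most $2/J$. The discrete cosine basis of $\mathbb R^J$, tensored with the standard basis of $\mathbb R^g$, has this property. The vectors of the second kind are
$$\big(o_b/\sqrt3,\ f_l\text{ in the $b$th copy of }\Pi\big),\qquad b\le gJ,\quad l\le3,$$
each with target $1$. They are orthonormal, because $\langle f_l,f_{l'}\rangle=\mathbf 1\{l=l'\}-1/3$.

Let $z$ solve (4) for the combined family. Denote its two kinds of coordinates by $z_{ji}$ and $z'_{bl}$, and put $E=\sum_{b,l}(z'_{bl}-1)_+$. Let $\varphi(u)=\min\{u,u^p\}$, and note that $\psi\ge(2^p-1)\varphi$.

Restrict the matrix inequality to each copy of $\Pi$. By Lemma 6 and subadditivity, the cost of the second kind exceeds its target cost by at least
$$\psi(E)/6\ge(2^p-1)\varphi(E)/6. \tag{10}$$

Now restrict the inequality to the $j$th block. The excess supplied there by the second kind is at most $(2E/J)I$. With $\rho=2E/(\lambda J)$, we get
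$$\sum_iz_{ji}a_ia_i^\top\succeq(2^j-\rho)B_0 .$$
By rigidity and scaling, this block costs at least $K(2^j-\rho)_+^p$. Hence the first kind saves in total at most
$$K\sum_{j\ge1}2^{jp}\min\{1,2^{-j}\rho\}\le C_pK\varphi(\rho)\le C_pK\Big(\frac2{\lambda J}\Big)^p\varphi(E). \tag{11}$$
The first inequality follows by splitting the sum at $2^j=\rho$ into two geometric series, and $C_p$ depends only on $p\in(0,1)$. The second holds when $\lambda J\ge2$.

For large $J$, (10) exceeds (11) whenever $E>0$. So $E=0$, and Lemma 6 gives $z'_{bl}=1$ for all $b,l$. Rigidity within each block then gives $z_{ji}=2^jz_i^*$. ∎

The second step realizes this family with arbitrary well-conditioned inliers. Its proof is in the Appendix.

**Lemma 8.** *Let $p,\kappa,N,D$ be as in Lemma 7, and let $d\ge N+D$. Suppose that the $d\times N$ matrix $V=[v_1\cdots v_N]$ has all its singular values in $[\kappa,1)$. Then there are nonzero vectors $u_1,\dots,u_D\in\mathbb R^d$ and a number $t>0$ with the following property. In problem (1) for these $N+D$ vectors, every feasible $h$ whose cost is within $t$ of the optimum has no zero entry.*

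**Theorem 4.** *Fix $0<p<1$, $\sigma=1$, $c_1\ge4$, and*
$$2\cdot10^5(1-p)^3\le\alpha<1/2 .$$
*Draw $n$ independent points from $\mathcal N(0,I_d)$, with $d=n$. With probability tending to one as $n\to\infty$, an adversary can replace at most $\alpha n$ of them so that:*

1. *the coordinate-wise median is exactly the true mean $0$, and the input with $x^{(0)}=0$ is an $\alpha$-corrupted warm start;*
2. *every minimizer of (1) with center $0$ has exactly one zero entry, and this entry belongs to an outlier;*
3. *Algorithm 1, started at $0$, outputs this outlier, whose norm is $c_1\sqrt n$.*

*Proof.* Let $L=\lfloor1/(10\eta)\rfloor\ge1/(20\eta)$, so that $m=L^3\ge25/\alpha$. Take $\kappa=\alpha/(4c_1)$ and $J=\lceil(1-\alpha)n/m^2\rceil$. For large $n$, Lemma 7 applies, with
$$(1-\alpha)n\le N\le(1-\alpha)n+m^2,\qquad D\le6N/m\le\alpha n/4 .$$
Keep the first $N$ samples as inliers, and let $v_i=y_i/(c_1\sqrt n)$.

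The singular values of an $n\times N$ standard Gaussian matrix lie within $\sqrt N+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ [15, Theorem II.13]. Together with standard concentration bounds, this shows that the following hold with probability tending to one.

- All singular values of $V=[v_1\cdots v_N]$ lie in $[\kappa,1/2]$.
- The inlier average has norm at most $2$.
- In every coordinate, at most $N/2+n^{2/3}$ inliers have any given sign.

The first two properties give the conditions of Definition 2 for $x^{(0)}=0$.

We describe the outliers in the same normalization as the $v_i$. The adversary first adds $u_1,\dots,u_D$ from Lemma 8. Call these vectors together with the inliers the *core*. Since $N+D<d$, it can add a unit vector $v_0$ orthogonal to the core. Finally, it distributes the remaining
$$F=n-N-D-1\ge3\alpha n/4-O(1)$$
points as evenly as possible among $\pm Re_1$ and $\pm Re_2$. Call these the *far points*. Choose $R>2$ so large that $F/R^2\le t$, and that each far point $v_f$ has $\langle v_f,v_0\rangle^2$ either zero or at least $2$.

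*The median.* In each coordinate, the number of positive entries is at most
$$N/2+n^{2/3}+D+1+F/4+1.$$
For large $n$, this is less than $n/2=(N+D+1+F)/2$. The same holds for negative entries. So the median is $0$.

*The first iteration.* Let $h$ be a minimizer, and let $\mathrm{opt}$ be the optimal cost for the core alone. We can extend an optimal core solution by assigning $0$ to $v_0$ and $1$ to the far points. So $h$ costs at most $\mathrm{opt}+F$.

Feasibility forces $h_f^p\ge h_f\ge1-R^{-2}$ at each far point. Thus the restriction of $h$ to the core, which is feasible for the core, costs at most $\mathrm{opt}+t$. By Lemma 8, it has no zero entry.

It remains to show that $h_0=0$. Testing $S(h)$ on $v_0$ gives
$$\sum_f(1-h_f)\langle v_f,v_0\rangle^2\le h_0 .$$
Suppose that $h_0>0$. Reset it to $0$, and reset $h_f$ to $1$ at all far points not orthogonal to $v_0$. The result is feasible, since every other vector with positive weight is now orthogonal to $v_0$. Its cost is lower by at least $h_0^p-h_0/2>0$, a contradiction. Hence $x^{(1)}=c_1\sqrt n\,v_0$.

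*The second iteration.* Every other point satisfies $\|v_i-v_0\|>1$, so its indicator must be positive at the new center. The point $v_0$ now contributes the zero matrix, so its indicator is $0$. The center and the support size are unchanged, and the algorithm stops. ∎

Theorems 2 and 4 together give the following.

**Corollary 2.** *For $0<p<1$,*
$$2^{-37}(1-p)^3\le\alpha^*(p)\le2\cdot10^5(1-p)^3,$$
*whereas $\alpha^*(1)\ge1/128$.*

**Remark 3.** The data in Theorem 4 are $(k,3/4)$-regular about $0$ with $k\le\alpha n$, and $\|h\|_0=n-1$. Taking $\alpha=2\cdot10^5(1-p)^3$ shows that the factor $(1-p)^{-3}$ in Theorem 1(b) is optimal. On the same data, every $\ell_1$ minimizer has at most $4k/3$ nonzero entries. This discontinuity at $p=1$ is possible because the size of the example, and the range of scales in it, depend on $p$.

## 5 Conclusion

For fixed $p<1$, the $\ell_p$ relaxation of [1] discards only $O(d)$ more points than the $\ell_0$ objective. It discards $O(k)$ points in total when the inliers have constant slack. The optimal constants in both statements grow as $(1-p)^{-3}$, and this rate determines the breakdown point of averaging over the zero set.

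Our absolute constants are large and have not been optimized. In particular, Theorem 4 applies only for $p$ close to $1$, and not to the value $p=1/2$ used in the experiments of [1]. Its example relies on very small nonzero entries, so it gives a reason for the threshold introduced in [2] and does not conflict with the guarantees proved there. Finally, our upper bounds concern global minimizers. By Remark 2, extending Theorem 1(a) to iteratively reweighted solvers would require more than local optimality of their output.

## 6 Appendix

### 6.1 Proof of Lemma 2

For $\zeta>0$, let $R=(4/\delta)P+\zeta I$ and $A_\mu=\sum_T\mu_iX_i$. Consider
$$\delta\sum_{i\in T}\log\mu_i-\log\det(R+A_\mu)$$
on $(0,1]^T$. It tends to $-\infty$ as any $\mu_i\to0$, so it attains its maximum. At a maximizer, the first-order conditions give
$$\ell_i:=\mu_iv_i^\top(R+A_\mu)^{-1}v_i\le\delta,$$
with equality whenever $\mu_i<1$. In particular, $\mu_iX_i\preceq\delta(R+A_\mu)$.

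The sum of the $\ell_i$ equals the sum of the eigenvalues of $(R+A_\mu)^{-1}A_\mu$. These lie in $[0,1]$, and at most $|T|$ of them are nonzero. For nonzero $y$ in the range of $P$,
$$\frac{y^\top A_\mu y}{y^\top(R+A_\mu)y}\le\frac\delta4 .$$
By the Courant–Fischer theorem, all but $r$ of the eigenvalues are at most $\delta/4$. Hence
$$\sum_i\ell_i\le r+\delta|T|/4\le\delta|T|/2,$$
so at most half of the $\mu_i$ are below $1$.

Now let $\zeta\to0$ along a sequence on which $\mu$ converges and the set $\{i:\mu_i=1\}$ is constant. The limit has the required properties. ∎

### 6.2 Proof of Lemma 8

Take the family from Lemma 7, with targets $z^*$ and matrix $B\succ0$. Write $a_1,\dots,a_N$ for its vectors of the first kind, and $a_1',\dots,a_D'$ for its orthonormal basis. Let $A=[a_1\cdots a_N]$, so that $\|A\|\le\kappa$. Let $\Sigma=I-VV^\top$, so that $0\prec\Sigma\preceq I$.

Choose an isometry $Q$ from $\mathbb R^D$ into the orthogonal complement of the range of $V$. Define
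$$Y_0=V(V^\top V)^{-1}A^\top,\qquad Y=Y_0+Q\,(I-Y_0^\top\Sigma Y_0)^{1/2}.$$
The square root exists because $\|Y_0\|\le1$. Since $V^\top Q=0$ and $\Sigma Q=Q$, we have
$$Y^\top v_i=a_i,\qquad Y^\top\Sigma Y=I .$$
For $t>0$, define the nonzero vectors
$$u_b=\Sigma Y(I+tB)^{1/2}a_b'\qquad(b=1,\dots,D).$$

Every $y\in\mathbb R^d$ can be written uniquely as $Y\xi+y'$ with $Y^\top\Sigma y'=0$. Write $h=tz$, and denote the two kinds of coordinates of $z$ by $z_i$ and $z_b'$. Since $\sum_b(u_b^\top y)^2=\xi^\top(I+tB)\xi$, we obtain
$$y^\top S(tz)y=y'^\top\Sigma y'+t\Big[\sum_iz_i\big(a_i^\top\xi+v_i^\top y'\big)^2+\sum_bz_b'\big(a_b'^\top(I+tB)^{1/2}\xi\big)^2-\xi^\top B\xi\Big]. \tag{12}$$

Fix $\varepsilon>0$ and take $z=(1+\varepsilon)z^*$. For some $C$ independent of small $t$, the expression (12) is at least
$$y'^\top\Sigma y'+t\varepsilon\,\xi^\top B\xi-Ct\|\xi\|\|y'\|-Ct^2\|\xi\|^2 .$$
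This is nonnegative for all $\xi,y'$ once $t$ is small enough. So $t(1+\varepsilon)z^*$ is feasible for small $t$. As $\varepsilon$ is arbitrary, the optimal cost satisfies
$$\limsup_{t\to0}\ t^{-p}\,\mathrm{opt}(t)\le\|z^*\|_p^p. \tag{13}$$

Suppose that the conclusion of the lemma fails along a sequence $t\to0$. For each such $t$, choose a feasible $h$ that has a zero entry and cost at most $\mathrm{opt}(t)+t$. Since $p<1$, (13) shows that the vectors $h/t$ are bounded. Any limit point $z$ has a zero entry and satisfies $\|z\|_p^p\le\|z^*\|_p^p$.

Set $y'=0$ in (12), divide by $t$, and pass to the limit. This gives
$$\sum_iz_ia_ia_i^\top+\sum_bz_b'a_b'a_b'^\top\succeq B .$$
Rigidity forces $z=z^*$, which has no zero entry. This contradiction proves the lemma for all sufficiently small $t$. ∎
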